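\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{expl}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bO}{\bm{O}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bA}{\bm{A}}
\newcommand{\F}{\mathrm{F}}

\title{When Do the Iterates of Muon Converge?\\
A Characterization for H\"older-Smooth Empirical Risk Minimization on Linear Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for Muon usually control the gradient or the loss. We ask for which models the weights converge. We consider convex H\"older-smooth empirical risks that depend on a weight matrix through linear measurements, under a rank condition that holds for almost every rectangular design. For each momentum parameter, Muon converges for all such risks if and only if an interpolant of minimum spectral norm can be chosen linearly in the labels. In that case its limit is a minimizer nearest to the initial point in spectral norm. Otherwise, for every slowly vanishing step size schedule, there is a risk on which noise-free Muon minimizes the loss while its weights escape to infinity, from an open set of initial points. Almost every underdetermined rectangular design is of the second kind, and so is rectangular matrix completion with one missing entry. We also prove that, without momentum, a positive definite Lipschitz Hessian restores convergence on nonsingular designs.
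\end{abstract}

\section{Introduction}
\subsection{Background}
Muon \citep{jordan} moves a weight matrix along the polar factor of a momentum buffer. Without momentum, it is normalized steepest descent in the spectral norm \citep{bernstein}. \citet{iiduka} analyzed it for H\"older-smooth empirical risk minimization (ERM) with diminishing step sizes and growing batches, and obtained $\liminf_t\|\nabla f(\bW_t)\|_\F=0$ almost surely. \citet{litan} proved that the whole gradient sequence tends to zero for smooth losses and finitely many Newton--Schulz iterations, using either a stabilized normalization or increasing momentum.

Several obstructions are also known. Muon can miss the minimum because its step size is constant \citep{gonon,litan}, because its batch size is fixed \citep{do}, or because the loss is nonsmooth \citep{parshakova}. None of these occurs below. In our setting the loss always converges to its minimum, and the question is what happens to the weights.

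\subsection{Motivation}
\citet[Sections 1.3.2 and 3.3.2]{iiduka} passes from small gradients to a limit point of the iterates, and his lower bounds assume convexity near that point. For mini-batch stochastic gradient descent (SGD) on a linear model, convergence of the predictions does imply convergence of the weights, since every update lies in the span of the measurement matrices. A polar factor can leave this span. Moreover, it does not shrink with the gradient. An oscillation of size $\eta_t$ in the predictions may therefore move the weights along the solution set by an amount of order $\eta_t$ per step, and $\sum_t\eta_t=+\infty$.

We ask exactly which measurement designs rule this out. The closest earlier result that we know is due to \citet{gunasekar}, who showed by example that non-Euclidean steepest descent for regression need not select the solution nearest to its initial point. Our answer connects that selection problem to the existence of a limit.

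\subsection{Main results}
Let $f(\bW)=\varphi(\cA\bW-y)$, where the \emph{design} $\cA\colon\R^{m\times n}\to\R^k$ is linear and $\varphi$ is convex and H\"older smooth with unique minimizer $0$. The precise conditions are in Assumption \ref{ass}. The behavior of Muon is decided by the following property of the design.
\begin{quote}
(L) There is a linear map $L\colon\R^k\to\R^{m\times n}$ such that, for every $z$, $Lz$ is a solution of $\cA\bW=z$ with minimum spectral norm.
\end{quote}

\subsubsection{Convergence}
Mini-batch SGD converges on every design (Theorem \ref{thm:sgd}). Under (L), for every momentum parameter $\beta\in[0,1)$, Muon satisfies (Theorem \ref{thm:conv})
\[
\text{[Muon, (L) holds]}\qquad \bW_t\to\bW_0+L(y-\cA\bW_0)\quad\text{a.s.}
\]

\subsubsection{Divergence}
Our main result is the converse (Theorem \ref{thm:div}). Suppose that (L) fails, and fix any $\beta\in[0,1)$, any admissible schedule, and any initial point. Then there is a convex H\"older-smooth risk such that every full-batch run started near that point, with zero initial momentum, satisfies
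\[
\text{[Muon, (L) fails]}\qquad f(\bW_t)\to\min f,\qquad
\frac{\bW_t}{\sum_{s<t}\eta_s}\to\bm{D}\ne0 .
\]
Thus, if a design merely keeps Muon bounded for all risks, then it forces Muon to converge to a nearest minimizer. Property (L) fails for almost every design with $m>n\ge2$ and $2\le k<mn$ (Example \ref{ex}).

The proof builds a loss on which the rescaled residual is attracted to a long star polygon, modeled on the diameters of a Reuleaux polygon. The polygon closes in the residual space but not in the weight space. Convex losses designed to make an algorithm cycle appear in work on the heavy-ball method \citep{lessard,goujaud}; see also the nonconvergent trajectories of \citet{bolte}. Here the geometry is prescribed by an arbitrary design, and the cycle has to survive vanishing step sizes.

\subsubsection{Convergence rate}
For $\beta=0$, the function $\varphi$ in the divergence theorem can be strongly convex with a Lipschitz gradient. One more derivative changes the answer. Suppose that every nonzero combination of the measurement matrices has full column rank, that the sample losses have a common stationary point, and that $\varphi$ has a positive definite Lipschitz Hessian there. Then Muon without momentum converges whether or not (L) holds (Theorem \ref{thm:smooth}). With exact gradients, its distance to the limit is $O(\eta_t+\sum_{s\ge t}\eta_s^2)$.

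\subsection*{Notation and definitions}
Let $m\ge n$. We write $\bX\bullet\bW=\mathrm{Tr}(\bX^\top\bW)$, and $\|\cdot\|_\F$, $\|\cdot\|_2$, $\|\cdot\|_*$ for the Frobenius, spectral, and nuclear norms. On $\R^k$ we use $x\cdot z$ and $|x|$, and put $\hat x=x/|x|$. The positive constants $c,C$ may change from line to line. A square matrix is \emph{positive stable} if all its eigenvalues have positive real part.

We use the following fact \citep[Chapter II, Section 2.3]{kato}.
\begin{quote}
(P) Let $P(\tau)$ be a matrix polynomial, and let $\lambda$ be a semisimple eigenvalue of $P(0)$ with spectral projection $\Pi$. The eigenvalues of $P(\tau)$ near $\lambda$ are $\lambda+\tau\lambda'+o(\tau)$, where $\lambda'$ runs over the eigenvalues of $\Pi P'(0)$ on the range of $\Pi$.
\end{quote}

\section{H\"older-Smooth ERM on a Linear Design}
Let $k\ge2$ and let $\bA_1,\dots,\bA_k\in\R^{m\times n}$ be linearly independent. Put $\cA\bW=(\bA_i\bullet\bW)_{i=1}^k$, so that $\cA^*\mu=\sum_i\mu_i\bA_i$. The empirical risk is
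\[
f(\bW)=\varphi(\cA\bW-y),\qquad \varphi=\frac1N\sum_{i=1}^N\varphi_i .
\]
The residual at time $t$ is $r_t=\cA\bW_t-y$. We draw $b_t$ independent uniform indices, let $\pi_{t,i}$ be the fraction equal to $i$, and put $G_t=\sum_i\pi_{t,i}\nabla\varphi_i(r_t)$. The mini-batch gradient of $f$ is then $\cA^*G_t$.

\subsection{Assumptions and Examples}
Let $U=\{\mu\in\R^k:\operatorname{rank}\cA^*\mu=n\}$.

\begin{assumption}\label{ass}\leavevmode

(A1) [Design] The algebraic set $\R^k\setminus U$ has dimension at most $k-2$.

(A2) [Loss] Each $\nabla\varphi_i$ is globally $\nu$-H\"older continuous, where $\nu\in(0,1]$. The function $\varphi$ is convex, its only minimizer is $0$, and $\varphi(0)=0$. Moreover, $|\nabla\varphi_i-\nabla\varphi|\le C(1+|\nabla\varphi|)$ for all $i$.

(A3) [Schedule] The step sizes $\eta_t>0$ are nonincreasing, with $\eta_t\to0$, $\eta_{t+1}/\eta_t\to1$, and $\sum_t\eta_t=+\infty$. The batch sizes satisfy $b_t/\log t\to+\infty$.
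\end{assumption}

Under uniform sampling, the last condition in (A2) follows from the bounded $\mathfrak p$-variance condition of \citet[Assumption 2.1]{iiduka}. It also holds for least squares. Appendix \ref{app} gives schedules satisfying (A3).

\begin{expl}\label{ex}
Let $m>n\ge2$.
\begin{enumerate}
\item[(i)] [Linear layer] If $\cA\bW=\bX\bW$ and $\bX$ has full row rank $s>n$, then (A1) and (L) hold.
\item[(ii)] [Matrix sensing] If $2\le k<mn$, then almost every $(\bA_1,\dots,\bA_k)$ satisfies (A1) and violates (L). If also $k\le m-n+1$, then $U=\R^k\setminus\{0\}$ for almost every design.
\item[(iii)] [Matrix completion] Let $\cA$ read a set of entries and satisfy (A1). Then (L) holds if and only if no $2\times2$ submatrix has exactly three observed entries. The design that reads all entries but one satisfies (A1) and violates (L).
\end{enumerate}
\end{expl}

\begin{proof}
We use Proposition \ref{prop:L} below, and the fact that the rank-deficient $m\times n$ matrices form a variety of codimension $m-n+1$ that is irreducible over $\mathbb C$.

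(i) The complement of $U$ has codimension $s-n+1\ge2$. Multiplication by the pseudoinverse $\bX^+$ gives $L$, because $\bX^+\bX$ is an orthogonal projection.

(ii) For each $\mu\ne0$, the map $(\bA_i)\mapsto\cA^*\mu$ is linear and onto. Counting dimensions, for almost every design the cone of nonzero $\mu\notin U$ has dimension at most $k-(m-n+1)$. It is empty when this number is less than $1$.

It remains to show that the polar factors of $\bA_1+\bA_2,\bA_1,\dots,\bA_k$ are linearly independent for almost every design, since their span then meets $\ker\cA$ nontrivially. Their Gram determinant is analytic on the set where these $k+1$ matrices have full rank. That set is connected, as its complement has codimension at least two, so one example suffices. Take $\bA_1=[e_1,e_2,\dots,e_n]$ and $\bA_2=[e_{n+1},e_2,\dots,e_n]$. The polar factor $[(e_1+e_{n+1})/\sqrt2,e_2,\dots,e_n]$ of their sum is not in their span. Matrices with orthonormal columns span $\R^{m\times n}$, so we can choose $\bA_3,\dots,\bA_k$ among them to complete the example.

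(iii) Suppose that a contractive projection onto the range of $\cA^*$ exists. Average its conjugates under all sign changes of rows and columns. The result is contractive and diagonal in the matrix units, so it is the coordinate projection. Deleting one entry of the $2\times2$ all-ones matrix raises its nuclear norm from $2$ to $\sqrt5$, which proves necessity. Conversely, a pattern without such a submatrix is a union of rectangles with disjoint rows and columns, and compression to these blocks is contractive. This is the known criterion for zero-one Schur multipliers \citep{livshits}. Finally, a coordinate hyperplane does not contain the rank-deficient variety. Their intersection therefore has codimension at least two in the hyperplane.
\end{proof}

\subsection{Useful properties of the polar factor}
Let $\rho(\mu)=\|\cA^*\mu\|_*$, which is a norm on $\R^k$. For $\mu\in U$ and $\bM=\cA^*\mu$, put
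\[
\bO(\mu)=\bM(\bM^\top\bM)^{-1/2},\qquad
d(\mu)=\cA\bO(\mu)=\nabla\rho(\mu),\qquad H(\mu)=\nabla^2\rho(\mu).
\]
These maps are analytic on $U$. The maps $\bO$ and $d$ are odd and invariant under positive scaling. The map $H$ is even, positive semidefinite, and homogeneous of degree $-1$. We have $\mu\cdot d(\mu)=\rho(\mu)$ and $H(\mu)\mu=0$. Define
\[
\cS=\operatorname{span}\{\bO(\mu):\mu\in U\}.
\]

\begin{prop}\label{prop:polar}
Under (A1), the following hold.
\begin{enumerate}
\item[(i)] If $\mu\in U$ and $\|\bX\|_2\le1$, then
$\rho(\mu)-\mu\cdot\cA\bX\ge\frac12\sigma_{\min}(\cA^*\mu)\|\bO(\mu)-\bX\|_\F^2$.
\item[(ii)] $U$ is dense and connected, and $Y\setminus\{0\}\subset U$ for some two-dimensional subspace $Y$.
\item[(iii)] For every such $Y$, the restriction of $\bO$ to the unit circle of $Y$ is an embedding.
\item[(iv)] $\cA\cS=\R^k$.
\end{enumerate}
\end{prop}

\begin{proof}
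(i) Take a singular value decomposition $\cA^*\mu=\sum_i\sigma_iu_iv_i^\top$. The left side equals $\sum_i\sigma_i(1-u_i^\top\bX v_i)$, and $1-u_i^\top\bX v_i\ge\frac12|u_i-\bX v_i|^2$.

(ii) Density is immediate. For $u\in U$, the set $\R u+(\R^k\setminus U)$ has dimension at most $k-1$. Any $v$ outside it spans a suitable $Y$ with $u$. One $v$ serves any two given points of $U$, and the segments from these points to $v$ lie in $U$.

(iii) Write $\bM=\bO\bm P$ at a point of the circle, with $\bm P$ positive definite. If the derivative of $\bO$ vanishes there, then the derivative $\bm E$ of $\bM$ has the form $\bO\bm Q$ with $\bm Q$ symmetric. If another point of the circle has the same polar factor, then its matrix $\bm E$ has that form too. In both cases $\bm E\in\cA^*Y$ is linearly independent of $\bM$. But $\bm E-\lambda\bM$ is rank deficient when $\lambda$ is an eigenvalue of $\bm P^{-1/2}\bm Q\bm P^{-1/2}$, a contradiction.

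(iv) If $z\perp\cA\cS$, then $\rho(\mu)=(\mu-z)\cdot d(\mu)$ on $U$. Letting $\mu\to z$ gives $\rho(z)=0$.
\end{proof}

The next proposition is a version of the classical duality-map criterion for contractive projections \citep{calvert}.

\begin{prop}\label{prop:L}
Under (A1), the following are equivalent:
\begin{enumerate}
\item[(i)] property (L);
\item[(ii)] the range of $\cA^*$ is the range of a projection that is contractive in the nuclear norm;
\item[(iii)] $\cS\cap\ker\cA=\{0\}$.
\end{enumerate}
In this case $L\cA$ is the identity on $\cS$.
\end{prop}

\begin{proof}
Property (L) says that $\ker\cA$ is the kernel of a projection $L\cA$ that is contractive in the spectral norm. Taking adjoints shows that (i) and (ii) are equivalent. Under (i), Proposition \ref{prop:polar}(i) with $\bX=L\cA\bO(\mu)$ gives $\bX=\bO(\mu)$. This proves (iii) and the last assertion.

Under (iii), let $L$ be the inverse of $\cA|_{\cS}$. The closed convex hull of $d(U)$ has support function $\rho$, so it equals $\{\cA\bW:\|\bW\|_2\le1\}$. Since $Ld(\mu)=\bO(\mu)$, the map $L$ sends this set into the spectral unit ball. This gives (i).
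\end{proof}

\subsection{Useful properties of the mini-batch gradient}
Let $\varepsilon_t=\sum_i|\pi_{t,i}-1/N|$ and $\omega_t=1+|\nabla\varphi(r_t)|$. Then $\mathbb E[\varepsilon_t^2]\le N/b_t$. Hoeffding's inequality, the Borel--Cantelli lemma, (A2), and (A3) give
\begin{equation}\label{noise}
\varepsilon_t\to0\ \text{ a.s.},\qquad |G_t-\nabla\varphi(r_t)|\le C\varepsilon_t\omega_t .
\end{equation}
All stochastic arguments below are carried out on a sample path with $\varepsilon_t\to0$.

\begin{lem}\label{lem:res}
Assume (A2) and (A3). If, for some $j\in\{1,2\}$,
\begin{equation}\label{descent}
\varphi(r_{t+1})\le\varphi(r_t)-\eta_t\bigl(c|\nabla\varphi(r_t)|^j-o(1)\bigr),
\end{equation}
then $r_t\to0$.
\end{lem}

\begin{proof}
Fix $\delta>0$. The set $\{\varphi\le\delta\}$ lies in a ball of some radius $R$ about $0$. By convexity, $|\nabla\varphi(r)|\ge\varphi(r)/|r|\ge\delta/R$ whenever $\varphi(r)\ge\delta$. At late times, $\varphi(r_t)$ therefore falls by at least a fixed multiple of $\eta_t$ while it is at least $\delta$, and rises by at most $o(1)$ otherwise. Hence $\limsup_t\varphi(r_t)\le\delta$.
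\end{proof}

\section{Mini-batch SGD}
For comparison, we record the standard behavior of
\[
\text{[Mini-batch SGD]}\qquad \bW_{t+1}=\bW_t-\eta_t\cA^*G_t .
\]

\begin{thm}\label{thm:sgd}
Under (A2) and (A3), mini-batch SGD converges almost surely to the minimizer of $f$ nearest to $\bW_0$ in the Frobenius norm.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
H\"older smoothness gives
\begin{equation}\label{holder}
\varphi(r')\le\varphi(r)+\nabla\varphi(r)\cdot(r'-r)+C|r'-r|^{1+\nu}.
\end{equation}
Since $\cA\cA^*$ is positive definite, \eqref{noise} and \eqref{holder} yield
$\varphi(r_{t+1})\le\varphi(r_t)-\eta_t(c|\nabla\varphi(r_t)|^2-o(\omega_t^2))$.
This implies \eqref{descent} with $j=2$, so $r_t\to0$. Finally, $\bW_t-\bW_0=\cA^*(\cA\cA^*)^{-1}(r_t-r_0)$.
\end{proof}

\section{Muon: Comparisons with Mini-batch SGD}
We start Muon with zero momentum. Its buffer is then $\bM_t=\cA^*\mu_t$, where $\mu_{-1}=0$ and
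\begin{equation}\label{muon}
\text{[Muon]}\qquad \mu_t=\beta\mu_{t-1}+(1-\beta)G_t,\qquad
\bW_{t+1}=\bW_t-\eta_t\bO_t .
\end{equation}
Here $\bO_t=\bO(\mu_t)$ if $\mu_t\in U$. A rank-deficient buffer needs a convention. We take $\bO_t=0$ if $\mu_t=0$. For any other $\mu_t\notin U$, we allow any convex combination of limits of $\bO(\mu)$ as $\mu\to\mu_t$ in $U$. With $d_t=\cA\bO_t$, we always have
\[
\bO_t\in\cS,\qquad \|\bO_t\|_2\le1,\qquad \mu_t\cdot d_t=\rho(\mu_t),\qquad r_{t+1}=r_t-\eta_td_t .
\]

\subsection{Descent property}
The residuals converge on every design.

\begin{lem}\label{lem:muon}
Under Assumption \ref{ass}, Muon with $\beta\in[0,1)$ almost surely satisfies \eqref{descent} with $j=1$. In particular, $r_t\to0$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:muon}]
Since $|r_t-r_{t-1}|=O(\eta_{t-1})$, we have $\nabla\varphi(r_t)-\nabla\varphi(r_{t-1})\to0$ and $\omega_{t-1}/\omega_t\to1$. By \eqref{noise}, the relative error $e_t=|\mu_t-\nabla\varphi(r_t)|/\omega_t$ satisfies $e_t\le(\beta+o(1))e_{t-1}+o(1)$. Thus $e_t\to0$, and $\nabla\varphi(r_t)\cdot d_t\ge\rho(\nabla\varphi(r_t))-o(\omega_t)$. Now apply \eqref{holder} and Lemma \ref{lem:res}.
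\end{proof}

\subsection{Convergence}
\begin{thm}\label{thm:conv}
Suppose that Assumption \ref{ass} and (L) hold. For every $\beta\in[0,1)$ and every $\bW_0$, Muon converges almost surely to $\bW_0+L(y-\cA\bW_0)$. This is a minimizer of $f$ nearest to $\bW_0$ in the spectral norm.
\end{thm}

The limit does not depend on the momentum parameter, the schedule, or the sampled batches.

\begin{proof}[Proof of Theorem \ref{thm:conv}]
We have $\bW_t-\bW_0\in\cS$, so $\bW_t-\bW_0=L(r_t-r_0)$ by Proposition \ref{prop:L}. Lemma \ref{lem:muon} gives $r_t\to0$.
\end{proof}

\subsection{Divergence}
\begin{thm}\label{thm:div}
Suppose that (A1) holds and (L) fails, and let $\beta\in[0,1)$. There are $\nu\in(0,1]$ and $\bm D\in\ker\cA\setminus\{0\}$, depending only on $\cA$ and $\beta$, with the following property.

For every schedule satisfying (A3) and every $\bW^\circ\in\R^{m\times n}$, there are labels $y$ and a loss satisfying (A2), with this $\nu$ and $N=1$, such that Muon satisfies
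\[
\operatorname{rank}\bM_t=n\ \ (t\ge0),\qquad
f(\bW_t)=O(\eta_t^{1+\nu}),\qquad
\frac{\bW_t}{\sum_{s<t}\eta_s}\to\bm D
\]
for all $\bW_0$ in a neighborhood of $\bW^\circ$. If $\beta=0$, one can take $\nu=1$ and $\varphi$ strongly convex.
\end{thm}

These runs involve neither noise nor the convention for rank-deficient buffers. Since $\nu$ is fixed before the schedule, the schedule can satisfy all the conditions of \citet[Theorem 5.1]{iiduka}; see Appendix \ref{app}. Those conditions therefore do not imply bounded iterates, even for a convex risk that attains its minimum. This does not conflict with the conclusion of that theorem, which concerns gradients.

We construct a closed curve of momenta, sample a polygon from it, and make the polygon an attracting orbit. The hypotheses of Theorem \ref{thm:div} are in force throughout.

\subsubsection{A closed curve of momenta}
Along a curve $g(\theta)\in U$, we abbreviate $\bO(g(\theta))$, $d(g(\theta))$, $H(g(\theta))$ to $\bO(\theta)$, $d(\theta)$, $H(\theta)$. Angles lie in $\R/2\pi\mathbb Z$.

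\begin{lem}\label{lem:curve}
There is a smooth curve $g$ in $U$, with $g(\theta+\pi)=-g(\theta)$ and $\rho(g(\theta))=1$, such that:
\begin{enumerate}
\item[(i)] the matrices $\bO(\theta)$ span $\cS$;
\item[(ii)] $\kappa(\theta,\theta'):=1-g(\theta)\cdot d(\theta')\ge c\operatorname{dist}(\theta,\theta')^2$;
\item[(iii)] there are angles $\alpha_1,\dots,\alpha_k$ and vectors $w^i\perp d(\alpha_i)$ for which
$B=\sum_{i=1}^kH(\alpha_i)w^i(w^i)^\top$ is positive stable.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:curve}]
(i) Consider the smooth curves in $U$ with $g(\theta+\pi)=-g(\theta)$ for which $\theta\mapsto\bO(\theta)$ is an embedding. Such curves exist by Proposition \ref{prop:polar}. Choose one whose polar factors span a space $\cS'$ of maximal dimension.

Suppose that $\cS'\ne\cS$. Since $\bO$ is analytic and $U$ is connected, the set $\{\mu\in U:\bO(\mu)\in\cS'\}$ has empty interior. Finitely many angles already generate $\cS'$. Away from these angles and their antipodes, add to $g$ a small bump and its antipodal negative, so that one polar factor leaves $\cS'$. Embeddings are open in the $C^1$ topology, so this contradicts maximality. Dividing $g$ by $\rho(g)$ gives the normalization.

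(ii) An embedding of the circle satisfies $\|\bO(\theta)-\bO(\theta')\|_\F\ge c\operatorname{dist}(\theta,\theta')$. Apply Proposition \ref{prop:polar}(i).

(iii) We first claim that, for every nonzero projection $\Pi$ on $\R^k$, there are $\theta$ and $w\perp d(\theta)$ with
\begin{equation}\label{claim}
w^\top\Pi H(\theta)w>0 .
\end{equation}
Take $z\ne0$ with $\Pi^\top z=z$, and put $\chi(\theta)=z\cdot d(\theta)$ and $w=z-\chi(\theta)g(\theta)$. Then $w\perp d(\theta)$ and $Hw=Hz$, so
\[
w^\top\Pi Hw=z\cdot Hz-\chi\,(\Pi^\top g)\cdot Hz .
\]
If this were nonpositive for all $\theta$, we would have $|Hz|^2\le C\,z\cdot Hz\le C|\chi||Hz|$. Hence $|\chi'|=|g'\cdot Hz|\le C|\chi|$. Since $\chi(\theta+\pi)=-\chi(\theta)$, the function $\chi$ has a zero, and Gr\"onwall's inequality gives $\chi\equiv0$. But the vectors $d(\theta)$ span $\cA\cS=\R^k$. This proves the claim.

We now add terms on successively smaller scales, as in the stabilization argument of \citet{fisher}. Suppose that a sum $B_i$ of $i<k$ terms has $i$ eigenvalues with positive real part, starting from $B_0=0$. Its rank is at most $i$, so its remaining eigenvalue is $0$ and is semisimple. Let $\Pi$ be the spectral projection for $0$, and choose $\theta,w$ by \eqref{claim}. By (P), the matrix $B_i+\tau H(\theta)ww^\top$ has $i+1$ eigenvalues with positive real part for small $\tau>0$. Put $\alpha_{i+1}=\theta$ and $w^{i+1}=\sqrt\tau\,w$, and continue.
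\end{proof}

\subsubsection{A star polygon}
\begin{lem}\label{lem:polygon}
For every sufficiently large odd $p$, with $h=\pi/p$, there are $p$-periodic sequences of angles $\theta_j$, points $x_j\in\R^k$, and numbers $s_j>0$ with the following properties, where
\[
v_j=s_jg(\theta_j),\qquad a_j=v_j-\beta v_{j-1}.
\]
\begin{enumerate}
\item[(i)] Uniformly in $j$, $\theta_j=j(\pi+h)+O(h^3)$, $x_j=\frac12d(\theta_j)+O(h)$, and $s_j=\frac{2}{1+\beta}+O(h)$.
\item[(ii)] $x_{j+1}=x_j-d(\theta_j)$ and $\sum_{j=0}^{p-1}\bO(\theta_j)\ne0$.
\item[(iii)] $a_j\cdot x_j=1$, and $a_j\cdot x_l<1$ for $l\not\equiv j\pmod p$.
\end{enumerate}
\end{lem}

Part (ii) says that one lap restores the residual but displaces the weights. Part (iii) will let us realize the $a_j$ as gradients of a convex function.

\begin{proof}[Proof of Lemma \ref{lem:polygon}]
The angles $\theta_j^0=j(\pi+h)$ have period $p$ and run through all multiples of $2h$. Put
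\[
\bX(\theta)=\tfrac12\bO(\theta-h/2)-\tfrac{h^2}{16}\bO''(\theta-h/2).
\]
Antisymmetry and Taylor's formula give
\begin{equation}\label{cob}
\bX(\theta)-\bX(\theta+\pi+h)=\bX(\theta)+\bX(\theta+h)=\bO(\theta)+O(h^4).
\end{equation}
Summing over a period yields $\sum_j\bO(\theta_j^0)=O(h^3)$.

By Proposition \ref{prop:L}, we can fix $\bm K\in\cS\cap\ker\cA$ with $\bm K\ne0$. The derivatives $\bO'(\theta)$ span $\cS$, because $\bO(\theta)=-\frac12\int_\theta^{\theta+\pi}\bO'$. Fix $\dim\cS$ angles at which they form a basis, and allow the grid angles nearest to these to vary. As a function of those angles, $\sum_j\bO(\theta_j)\in\cS$ has a uniformly invertible derivative at the grid and a uniformly bounded second derivative. By the inverse function theorem, moving those angles by $O(h^3)$ achieves
\[
\sum_{j=0}^{p-1}\bO(\theta_j)=h^3\bm K .
\]
In particular, $\sum_jd(\theta_j)=0$. Thus $x_0=\cA\bX(0)$ and $x_{j+1}=x_j-d(\theta_j)$ define a periodic sequence, and (ii) holds. Only $\dim\cS$ angles were moved, so \eqref{cob} gives
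\begin{equation}\label{xj}
x_j=\tfrac12d(\vartheta_j)-\tfrac{h^2}{16}d''(\vartheta_j)+O(h^3),
\qquad \vartheta_j=\theta_j^0-h/2 .
\end{equation}

We next show that
\begin{equation}\label{expose}
g(\theta_j)\cdot(x_j-x_l)>0,\qquad -g(\theta_{j-1})\cdot(x_j-x_l)>0\qquad(l\not\equiv j).
\end{equation}
Up to $O(h^3)$, the two normal vectors here are $g(\theta)$ with $\theta=\vartheta_j\pm h/2$. Let $s=\operatorname{dist}(\theta,\vartheta_l)$, so that $s\ge3h/2$. By \eqref{xj}, each expression in \eqref{expose} equals
\[
\tfrac12\bigl[\kappa(\theta,\vartheta_l)-\kappa(\theta,\vartheta_j)\bigr]+O(h^2s).
\]
Lemma \ref{lem:curve}(ii) and $\kappa(\theta,\theta)=0$ imply $\kappa(\theta,\theta+u)=\kappa_2(\theta)u^2+O(|u|^3)$ with $\kappa_2\ge c$. For $s$ below a small fixed $s_*$, the bracket is at least $\frac89\kappa_2s^2-Cs^3\ge c's^2$. For $s\ge s_*$, it is at least $cs^2-Ch^2\ge c's^2$. The error $O(h^2s)$ is $O(hs^2)$, so \eqref{expose} holds for small $h$.

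Finally, the equations $a_j\cdot x_j=1$ read
\[
s_j\,g(\theta_j)\cdot x_j+\beta s_{j-1}\bigl(-g(\theta_{j-1})\cdot x_j\bigr)=1 .
\]
Both inner products are $\frac12+O(h)$. The operator $(s_j)\mapsto\frac12(s_j+\beta s_{j-1})$ on periodic sequences has an inverse of norm at most $2/(1-\beta)$ in the maximum norm. Hence there is a solution $s_j=2/(1+\beta)+O(h)$. Combining the two inequalities in \eqref{expose} with weights $s_j$ and $\beta s_{j-1}$ proves (iii).
\end{proof}

\subsubsection{An attracting orbit}
For a loss $\psi$, one Muon step of size $1$ acts on the residual and the momentum by
\[
\Phi(x,v)=\bigl(x-d(v'),\,v'\bigr),\qquad v'=\beta v+(1-\beta)\nabla\psi(x).
\]

\begin{lem}\label{lem:orbit}
There are $\nu\in(0,1]$ and a convex function $\psi$, positively homogeneous of degree $1+\nu$ and positive and $C^2$ away from $0$, with the following property. The map $\Phi$ has a $p$-periodic orbit $(\bar x_j,\bar v_{j-1})$ in $\R^k\times U$ on which $D\Phi^p$ has spectral radius less than $1$, and
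\[
\bm D:=-\frac1p\sum_{j=0}^{p-1}\bO(\bar v_j)\in\ker\cA\setminus\{0\}.
\]
If $\beta=0$, one can take $\nu=1$ and $\psi$ strongly convex.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:orbit}]
Use the polygon of Lemma \ref{lem:polygon}. Choose distinct indices $j(1),\dots,j(k)$ with $\theta_{j(i)}\to\alpha_i$ as $h\to0$. For $j=j(i)$, put $w_j=w^i-(w^i\cdot x_j)a_j$. Put $w_j=0$ for the other indices. Then $w_j\cdot x_j=0$ and $w_{j(i)}\to w^i$. For $\tau\in[0,1]$, the function
\[
\gamma_j(x)=(1-\tau)\,a_j\cdot x+\tau\sqrt{(a_j\cdot x)^2+(w_j\cdot x)^2}
\]
is convex and positively homogeneous of degree one. At $x_j$ it has value $1$, gradient $a_j$, and Hessian $\tau w_jw_j^\top$.

First consider the model in which $(1-\beta)\nabla\psi$ is replaced by $\nabla\gamma_j$ near $x_j$. It has the periodic orbit $(x_j,v_{j-1})$, with linearization
\[
\delta v'=\beta\,\delta v+\tau w_jw_j^\top\delta x,\qquad
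\delta x'=\delta x-H(v_j)\,\delta v' .
\]
Let $P(\tau)$ be the product of these linear maps over a period. The matrix $P(0)$ is block triangular with diagonal blocks $I$ and $\beta^pI$. Its eigenvalue $1$ is semisimple, with eigenspace $\{\delta v=0\}$ and spectral projection $\Pi=\lim_lP(0)^l$. When $\tau=0$, adding a vector $z$ to $\delta v'$ at step $j$ changes the limiting value of $\delta x$ by $-\sum_{l\ge0}\beta^lH(v_{j+l})z$. Therefore $\Pi P'(0)$ acts on the eigenspace as $-B_h$, where
\[
B_h=\sum_{j=0}^{p-1}\sum_{l\ge0}\beta^lH(v_{j+l})\,w_jw_j^\top .
\]
The matrices $H(v_j)$ are uniformly bounded. Since $H$ is even, $H(v_{j(i)+l})\to\frac{1+\beta}2H(\alpha_i)$ for each fixed $l$. It follows that
\[
B_h\to\frac{1+\beta}{2(1-\beta)}\,B\qquad(h\to0).
\]
Fix $p$ so large that $B_h$ is positive stable. By (P), $P(\tau)$ has spectral radius less than $1$ for all small $\tau>0$. Fix such a $\tau$, small enough that $\gamma_l(x_j)<1$ for $l\not\equiv j$. This is possible by Lemma \ref{lem:polygon}(iii).

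Now choose $\delta>0$ with $\delta\max_j|x_j|<1$. For $q\ge3$, put
\[
\gamma(x)=\Bigl((\delta|x|)^q+\sum_{j=0}^{p-1}\max\{\gamma_j(x),0\}^q\Bigr)^{1/q},
\qquad \psi=\frac{\gamma^{1+\nu}}{(1-\beta)(1+\nu)} .
\]
The function $\gamma$ is an $\ell_q$ norm of nonnegative convex functions, and each summand is $C^2$. Thus $\psi$ has the required convexity, homogeneity, positivity, and smoothness. Near $x_j$, the term $\gamma_j$ exceeds all the others by a fixed factor. Hence $(1-\beta)\psi\to\gamma_j$ in $C^2$ there as $q\to+\infty$ and $\nu\to0$.

Since $I-P(\tau)$ is invertible, the implicit function theorem gives a nearby periodic orbit of $\Phi$ for large $q$ and small $\nu$. The spectral radius remains below $1$, and the sum of the polar factors remains nonzero. This sum lies in $\ker\cA$ because the orbit is closed.

If $\beta=0$, then $\Phi(x,v)$ does not depend on $v$, and its first component $x-d(\nabla\gamma(x))$ does not depend on $\nu$. We may therefore take $\nu=1$. Adding a small multiple of $|x|^2$ makes $\psi$ strongly convex, and the orbit again persists.
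\end{proof}

\subsubsection{Diminishing step sizes and initialization}
\begin{proof}[Proof of Theorem \ref{thm:div}]
Take $\nu,\psi,\bm D$ from Lemma \ref{lem:orbit}. The map $\nabla\psi$ is homogeneous of degree $\nu$ and $C^1$ away from $0$, so it is globally $\nu$-H\"older continuous.

\emph{Step 1: Capture.} For Muon on $\psi$, let $z_t=(r_t/\eta_t,\ \mu_{t-1}/\eta_t^\nu)$. Homogeneity gives
\[
z_{t+1}=\Lambda_t\Phi(z_t),\qquad
\Lambda_t=\operatorname{diag}\bigl((\eta_t/\eta_{t+1})I,\ (\eta_t/\eta_{t+1})^\nu I\bigr)\to I .
\]
Put $\bar z=(\bar x_0,\bar v_{-1})$. In a suitable norm, $\Phi^p$ is a contraction with constant $\lambda<1$ on a closed ball $\mathcal B$ about $\bar z$. We take $\mathcal B$ so small that all intermediate momenta lie in a compact subset of $U$. The maps $z_t\mapsto z_{t+p}$ converge to $\Phi^p$ uniformly on $\mathcal B$. Hence there is $t_1$ such that, for $t\ge t_1$, they keep the momenta in $U$, send $\mathcal B$ into itself, and satisfy
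\[
\|z_{t+p}-\bar z\|\le\lambda\|z_t-\bar z\|+o(1).
\]
Consider any run with $z_t\in\mathcal B$ at some $t\ge t_1$. It satisfies $r_s=O(\eta_s)$ and $\bO_{t+j}-\bO(\bar v_j)\to0$. The periodic sequence $\bO(\bar v_j)+\bm D$ has mean zero, so its partial sums weighted by $\eta_{t+j}$ are bounded, by Abel summation. Consequently, $\bW_t/\sum_{s<t}\eta_s\to\bm D$.

\emph{Step 2: A run starting at time zero.} Take the run on $t\ge t_1$ with $z_{t_1}=\bar z$. Choose $g\in U$ with $\rho(g)=1$ and $g\cdot\bar x_j>0$ for some $j$. Since $r_t\to0$, the sequence $(g\cdot r_t)_{t\ge t_1}$ has a positive maximum. Let $T$ be the last time at which it is attained. By taking $t_1$ large, we have $T\ge2$ and
\begin{equation}\label{gap}
\sup_{t>T}g\cdot r_t<g\cdot r_T,\qquad
g\cdot r_T-\sum_{s<T}\eta_s<\inf_{t\ge T}g\cdot r_t\le0 .
\end{equation}
We keep $(r_t,\mu_t)_{t\ge T}$ and supply a new past. To do so, we add to $\psi$ nonnegative convex terms that vanish near $0$.

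Suppose that $\beta>0$. Put $\mu_{T-1}=-Rg$ with $R$ large, and define backward
\[
r_t=r_{t+1}+\eta_td(\mu_t)\quad(0\le t<T),\qquad
\mu_{t-1}=\frac{\mu_t-(1-\beta)\nabla\psi(r_t)}{\beta}\quad(1\le t<T).
\]
As $R\to+\infty$, for each $t<T$,
\[
\mu_t/R\to-\beta^{t-T+1}g\in U,\qquad
r_t\to r_T-\Bigl(\sum_{s=t}^{T-1}\eta_s\Bigr)d(g).
\]
The resulting sequence satisfies \eqref{muon} with $\mu_{-1}=0$, except that the gradients at times $0$ and $T$ must be increased by
\[
e_0=\frac{\mu_0}{1-\beta}-\nabla\psi(r_0),\qquad
e_T=\frac{\mu_T+\beta Rg}{1-\beta}-\nabla\psi(r_T).
\]
The directions of these vectors tend to those of $-g$ and $g$. By \eqref{gap} and $g\cdot d(g)=1$, for large $R$ and $t\in\{0,T\}$ there is $c_t>0$ with
$e_t\cdot r_t>c_t>\sup_{s\ne t}e_t\cdot r_s$. Define
\[
\varphi(r)=\psi(r)+\sum_{t\in\{0,T\}}
\frac{\max\{e_t\cdot r-c_t,0\}^{1+\nu}}{(1+\nu)(e_t\cdot r_t-c_t)^\nu}.
\]
The term indexed by $t$ has gradient $e_t$ at $r_t$ and gradient zero at every other point of the sequence. The sequence is therefore a run of Muon on $\varphi$.

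Suppose instead that $\beta=0$. Put $\varphi(r)=\psi(r)+R\max\{g\cdot(r-r_T),0\}^{1+\nu}$. For $t<T$, take a small closed ball about $r_T+(\sum_{s=t}^{T-1}\eta_s)d(g)$. On these balls, $d(\nabla\varphi(r))\to d(g)$ uniformly as $R\to+\infty$. For large $R$, Brouwer's theorem solves
\[
r_t=r_{t+1}+\eta_td(\nabla\varphi(r_t))
\]
in these balls, successively for $t=T-1,\dots,0$, with solutions tending to the centers. The added term has zero gradient at $r_t$ for all $t\ge T$. We again obtain a run on $\varphi$.

\emph{Step 3: Openness.} In both cases $\varphi$ satisfies (A2) with $N=1$, equals $\psi$ near $0$, and is strongly convex if $\psi$ is. Put $y=\cA\bW^\circ-r_0$. Choose a late time $t$ at which $z_t$ is interior to $\mathcal B$, with $\eta_t$ so small that every run captured at time $t$ stays in the region where $\varphi=\psi$. All the earlier momenta lie in $U$, so $z_t$ depends continuously on $\bW_0$ near $\bW^\circ$. Step 1 now applies to every $\bW_0$ in a neighborhood of $\bW^\circ$.
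\end{proof}

\section{Muon without Momentum}
For $\beta=0$, the loss constructed above is homogeneous of degree two near its minimizer, but it is not a quadratic form. We show that on nonsingular designs some such lack of smoothness is needed.

\subsection{Convergence rate}
\begin{thm}\label{thm:smooth}
Suppose that Assumption \ref{ass} holds with $\nu=1$ and $U=\R^k\setminus\{0\}$. Suppose that $\nabla\varphi_i(0)=0$ for all $i$, that $\nabla^2\varphi$ is Lipschitz near $0$, and that $\Sigma=\nabla^2\varphi(0)$ is positive definite. If $\sum_t(\eta_t^2+\eta_t/b_t)<+\infty$, then Muon with $\beta=0$ converges almost surely, from every $\bW_0$, to a minimizer $\bW_\infty$. Moreover, almost surely,
\[
\|\bW_t-\bW_\infty\|_\F=O(R_t),\qquad
R_t=\eta_t+\sum_{s\ge t}\bigl(\eta_s^2+\eta_s\varepsilon_s^2\bigr)\to0 .
\]
\end{thm}

This includes consistent least squares. The iterates themselves may have infinite length, but we show that their nearest minimizers in spectral norm have finite length. The energy $E_t$ below is an analogue of the one that \citet{goles} used to prove period two for symmetric threshold networks.

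\begin{proof}[Proof of Theorem \ref{thm:smooth}]
The bound $\mathbb E[\varepsilon_t^2]\le N/b_t$ gives $R_t\to0$ almost surely. If some $r_t$ is zero, the run stops there. Otherwise $r_t\to0$ by Lemma \ref{lem:muon}, and for large $t$,
\begin{equation}\label{local}
\mu_t=\nabla\varphi(r_t)+O(\varepsilon_t|r_t|),\qquad
\nabla\varphi(r_t)=\Sigma r_t+O(|r_t|^2).
\end{equation}
In particular, $\sigma_{\min}(\bM_t)\ge c|r_t|$. We consider only such $t$.

\emph{Step 1: $r_t=O(\eta_t)$.} Let $u_t=(r_t\cdot\Sigma r_t)^{1/2}$. By \eqref{local}, $d_t\cdot\Sigma r_t\ge cu_t$, so $u_{t+1}^2\le u_t^2-2c\eta_tu_t+C\eta_t^2$. Thus there are constants $c_1,C_1>0$ with
\[
u_{t+1}\le\max\{u_t-c_1\eta_t,\ C_1\eta_t\}.
\]
Since $\sum_t\eta_t=+\infty$, we have $u_{t+1}\le C_1\eta_t$ at arbitrarily late times. Eventually $C_1\eta_t\le(C_1+c_1)\eta_{t+1}$, and from then on this bound propagates by induction.

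\emph{Step 2: Successive updates are nearly opposite.} Put
\[
E_t=2\varphi(r_t)-\eta_td_t\cdot\nabla\varphi(r_t)=O(\eta_t^2),\qquad
\Delta_t=\|\bO_{t-1}+\bO_t\|_\F .
\]
The trapezoid rule on the segment from $r_{t-1}$ to $r_t$ gives
$E_{t-1}-E_t=(\eta_{t-1}d_{t-1}+\eta_td_t)\cdot\nabla\varphi(r_t)+O(\eta_t^3)$. Hence
\[
(d_{t-1}+d_t)\cdot\nabla\varphi(r_t)
=\frac{E_{t-1}}{\eta_{t-1}}-\frac{E_t}{\eta_t}+O(\eta_{t-1}-\eta_t+\eta_t^2).
\]
By \eqref{local} and Proposition \ref{prop:polar}(i) with $\bX=-\bO_{t-1}$, the left side is at least
\[
|r_t|(c\Delta_t^2-C\varepsilon_t\Delta_t)\ge\tfrac c2|r_t|\Delta_t^2-C\eta_t\varepsilon_t^2 .
\]
Summing gives
\begin{equation}\label{energy}
\sum_{s>t}|r_s|\Delta_s^2=O(R_t).
\end{equation}

\emph{Step 3: The nonlinear interpolant.} Let $\mu,w$ be linearly independent. Proposition \ref{prop:polar}(i) and (iii) give $\rho(\mu)-\mu\cdot d(\mu+sw)\ge cs^2$ for small $s$. The left side is $\frac12s^2\,w\cdot H(\mu)w+O(|s|^3)$, so $\ker H(\mu)=\R\mu$. It follows that $J=\nabla(\rho^2/2)=\rho\,d$ has positive definite derivative $dd^\top+\rho H$. By homogeneity, $\rho^2/2$ is strongly convex, and $J$ is a diffeomorphism of $\R^k\setminus\{0\}$.

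Define $\mathcal L(J(\mu))=\rho(\mu)\bO(\mu)$ and $\mathcal L(0)=0$. This map is odd, homogeneous of degree one, and smooth away from $0$. It satisfies $\mathcal L(d_t)=\bO_t$. Euler's identity and Taylor's formula give, for $x,z\ne0$,
\[
\|\mathcal L(x)-D\mathcal L(z)x\|_\F\le C|x||\hat x-\hat z|^2=2C(|x|-x\cdot\hat z).
\]
Apply this to nonzero $x$ and $x'$ with $z=x+x'$, and use $|z|\ge z\cdot\hat x$. We obtain
\begin{equation}\label{defect}
\|\mathcal L(x)+\mathcal L(x')-\mathcal L(x+x')\|_\F
\le2C(|x|+|x'|-|z|)\le C|x'||\hat x-\hat x'|^2 .
\end{equation}
If $z=0$, the left side vanishes by oddness.

\emph{Step 4: Finite length.} Put $\bm Z_t=\bW_t-\mathcal L(r_t)$. Since $\bW_{t-1}-\bW_t=\mathcal L(r_{t-1}-r_t)$, inequality \eqref{defect} with $x=r_{t-1}$ and $x'=-r_t$ gives
\[
\|\bm Z_t-\bm Z_{t-1}\|_\F\le C|r_t||\hat r_{t-1}+\hat r_t|^2 .
\]
The map that sends $z$ to the unit vector along $\Sigma^{-1}J^{-1}(z)$ is odd, and it is Lipschitz on the compact set $d(U)$. By \eqref{local}, it sends $d_t$ to $\hat r_t+O(\varepsilon_t+\eta_t)$. Hence
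$|\hat r_{t-1}+\hat r_t|\le C(\Delta_t+\varepsilon_{t-1}+\varepsilon_t+\eta_t)$.
Now \eqref{energy} gives $\sum_{s>t}\|\bm Z_s-\bm Z_{s-1}\|_\F=O(R_t)$. The theorem follows because $\|\bW_t-\bm Z_t\|_\F=O(\eta_t)$.
\end{proof}

\section{Conclusion}
Under the rank condition (A1), Muon converges for every convex H\"older-smooth risk on a design exactly when minimum spectral norm interpolation on that design is linear. The criterion is the same for all momentum parameters. It holds for a fully observed linear layer and fails for generic underdetermined matrix sensing, whereas mini-batch SGD converges in both cases.

Our results concern the exact polar factor. They do not cover designs whose rank drops on a hypersurface, which is typical for square matrices. For $\beta>0$, our construction also uses a small H\"older exponent. We do not know whether every design violating (L) admits an open set of divergent initial points with $\nu=1$ for every $\beta$.

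\appendix
\section{Examples of $(\eta_t)$ and $(b_t)$}\label{app}
Let $\eta_t=\eta/(t+1)^a$ and $b_t=\lceil b\delta^t\rceil$, where $\eta,b>0$, $a\in(0,1]$, and $\delta>1$. These sequences satisfy (A3). They satisfy the summability condition of Theorem \ref{thm:smooth} when $a>1/2$.

If $(1+\nu)a>1$, they also satisfy the conditions of \citet[Theorem 5.1]{iiduka}. Indeed, $\sum_t\eta_t^{1+\nu}$ and $\sum_t\eta_t\beta^t$ are finite. Monotonicity gives, for every $\mathfrak p\in(1,2]$,
\[
\sum_t\eta_t\sum_{i=1}^t\beta^i\eta_{t-i}^\nu\le\frac1{1-\beta}\sum_t\eta_t^{1+\nu},
\qquad
\sum_t\eta_t\sum_{i=0}^t\beta^ib_{t-i}^{-\frac{\mathfrak p-1}{\mathfrak p}}
\le\frac{\eta}{1-\beta}\sum_tb_t^{-\frac{\mathfrak p-1}{\mathfrak p}},
\]
and both right sides are finite.

\end{document}
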